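\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Prop}{Property}
\newtheorem{Assump}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{A Short Proof and a Repair of the Linear Convergence Theorem
for PG-ExtraPush over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Zeng, He and Wang that PG-ExtraPush, a
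decentralized algorithm for smooth+nonsmooth problems over \emph{directed}
networks, converges linearly when its step size lies in a certain interval.
We prove the theorem, exactly as stated, in a few lines: the interval never
contains a positive number, so the theorem is vacuously true. We then show
that this cannot be cured by a better interval. On every network there is a
problem meeting all of their assumptions for which, whatever the step size,
the error from suitable starting points is of exact order $t^{-2}$. Finally,
we give a short proof of linear convergence on an explicit interval that can
be made nonempty on every strongly connected graph. This last result has
stronger assumptions, which still admit $\ell_1$ and Huber regularizers that
differ from agent to agent.
\end{abstract}

\section{Introduction}

Let $n\ge2$ agents, linked by a strongly connected \emph{directed} network,
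seek to solve
\begin{equation}\label{eq:problem}
\mathop{\mathrm{minimize}}_{x\in\R^p}\ \sum_{i=1}^n f_i(x),
\qquad f_i=s_i+r_i .
\end{equation}
The smooth term $s_i$ and the convex, possibly nonsmooth term $r_i$ are
private to agent $i$. In sparse regression, for instance, $s_i$ measures the
fit to local data and $r_i$ is a multiple of the $\ell_1$ norm.

On undirected networks, a standard method for \eqref{eq:problem} is PG-EXTRA
\cite{SLWY}. Linear rates for related methods are known when the functions
are piecewise linear-quadratic \cite{LSP}, or when the $s_i$ are strongly
convex and all agents share one regularizer \cite{ARYS}. For different
regularizers, \cite{ARYS} gives a sublinear oracle lower bound, in a dimension
that grows with the accuracy. Yuan and Xiao \cite{YX} prove a linear rate for
Proximal-Tracking under strong convexity and a calmness condition. They also
give a two-agent example, built on $|x|^{3/2}$, in which that method has error
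of order $t^{-2}$.

On directed networks, smooth problems are handled by ExtraPush \cite{ZY}, also
known as DEXTRA \cite{XK}. Both analyses confine the step size to an interval
with a positive lower end. Yuan, Ying, Zhao and Sayed \cite{YYZS} observed that
these intervals had not been shown to be nonempty, and gave examples of
divergence for every step size. Zeng, He and Wang \cite{ZHW} introduced the
proximal extension PG-ExtraPush. Their main result
\cite[Theorem~3]{ZHW}\footnote{Statements and equation numbers of \cite{ZHW}
refer to the arXiv version. As there, a linear rate means
$\|\x^t-\x^*\|=O(\rho^t)$ for some $\rho<1$.} asserts a linear rate on an
interval of the same kind. Their argument, the only one we know of, uses eight
lemmas, an induction, and a parameter calculation taken from \cite{ZY}.

Our treatment of that theorem differs from \cite{ZHW} in three respects.
\begin{enumerate}
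\item \textbf{On the proof.} The interval can contain a step size only if a
strong convexity constant exceeds the corresponding Lipschitz constant. This
never happens, which proves the theorem in full (Theorem~\ref{thm:main}). We
stress that this is a proof by an unsatisfiable hypothesis, and so it
certifies no run of the algorithm.

\item \textbf{On the statement.} The informal claim that a proper step size
gives a linear rate under the assumptions of \cite{ZHW} is false on every
network (Theorem~\ref{thm:counter}). Our example has the same $|x|^{3/2}$
singularity as \cite[Remark~4]{YX}. We place it at one agent and pin the
others at zero, which handles all mixing matrices and step sizes at once.

\item \textbf{On a repair.} Under an additional assumption we obtain a linear
rate on an explicit interval (Theorem~\ref{thm:repair}). We view PG-ExtraPush
as an inexact dual descent method. Adding a best-response tracking error to a
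measure of progress is a device from saddle-point analysis \cite{DH,YKH}, and
linear rates from dual error bounds go back to \cite{LT}. The combination of
an upper Lipschitz subdifferential with Hoffman's bound appears, for
undirected networks, in \cite[Remark~2]{YX}.
\end{enumerate}

Section~\ref{sc:problem} fixes the setting and Section~\ref{sc:alg} rewrites
the algorithm. Section~\ref{sc:conv} states and proves the three theorems.
Section~\ref{sc:example} tests the new interval on directed cycles, and
Section~\ref{sc:concl} concludes.

\textbf{Notation:} The inner product $\langle\cdot,\cdot\rangle$ and the norm
$\|\cdot\|$ of matrices are those of Frobenius, and
$\|X\|_H^2=\langle X,HX\rangle$. We write $\one$ for the all-ones vector,
$\be_1$ for the first coordinate vector, and $\tilde\lambda_{\min}$ for the
smallest nonzero eigenvalue. The relation $a\lesssim b$ means $a\le cb$ with
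$c$ depending only on the network, the objective and the step size.

\section{Problem reformulation}\label{sc:problem}

\subsection{Network}

The mixing matrix $A\in\R^{n\times n}$ is nonnegative and column stochastic.
Its entry $A_{ij}$ is positive exactly when $i=j$ or the graph has an arc from
$j$ to $i$.

\begin{Assump}\label{as:graph}
Every agent can be reached from every other along a directed path.
\end{Assump}

Then $A$ is primitive. By the Perron--Frobenius theorem, the null space of
$I-A$ is spanned by a positive vector $\phi$ with $\one^T\phi=1$, and the
powers $A^t$ tend to $\phi\one^T$ geometrically. Define
\[
\w^t=A^t\one,\quad D^t=\diag(\w^t),\quad D=n\diag(\phi),\quad
K=\tfrac12(I-A),\quad \bar A=I-K,
\]
and $\tau=\max_i(1-A_{ii})\in(0,1)$. The superscript on $D^t$ is an index, and
$D$ is the matrix $D_\infty$ of \cite{ZHW}. Note that $\one^TK=0$.

\begin{Prop}\label{prop:A}
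Assumption~\ref{as:graph} has the following consequences.
\begin{enumerate}
\item[(i)] There are $C,\xi>0$ and $\gamma\in(0,1)$ such that
$\|D^t-D\|\le nC\gamma^t$ and $\xi\le w_i^t\le n$ for all $i,t$.
\item[(ii)] For all $\x\in\R^{n\times p}$,
\begin{equation}\label{eq:coco}
\|KD\x\|_{D^{-1}}^2\le\tau\langle\x,KD\x\rangle\le\tau^2\|\x\|_D^2 .
\end{equation}
\end{enumerate}
\end{Prop}

\begin{proof}
The vectors $\w^t$ are positive, have sum $n$, and tend geometrically to
$n\phi>0$. This gives (i). For (ii), the matrix $P=I-\frac2\tau K$ is
nonnegative, column stochastic, and fixes $\phi$. Hence $D^{-1}PD$ is row
stochastic, and Jensen's inequality for the rows $x_{(j)}$ of $\x$ gives
\[
\|PD\x\|_{D^{-1}}^2=\|D^{-1}PD\x\|_D^2
\le\sum_{i,j}P_{ij}\,n\phi_j\|x_{(j)}\|^2=\|\x\|_D^2 .
\]
Expanding the left side yields the first inequality in \eqref{eq:coco}. The
second follows from the first by Cauchy--Schwarz.
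\end{proof}

\subsection{Problem with matrix notation}

Row $i$ of $\x\in\R^{n\times p}$ is the copy $x_{(i)}$ held by agent $i$. The
matrix $\nabla\bs(\x)$ has rows $\nabla s_i(x_{(i)})$, and $\partial\br(\x)$ is
the set of matrices whose $i$th row lies in $\partial r_i(x_{(i)})$ for each
$i$. A matrix is \emph{consensual} if its rows are equal. The consensual
matrices form the null space of $\x\mapsto KD\x$, and their orthogonal
complement is
\[
\mathcal Y=\{\q\in\R^{n\times p}:\one^T\q=0\}.
\]
As usual,
$\prox_{\alpha r}(z)=\arg\min_u\{r(u)+\|u-z\|^2/(2\alpha)\}$.

\section{The Algorithm}\label{sc:alg}

\subsection{PG-ExtraPush}

Fix a step size $\alpha>0$ and any $\z^0=\x^0$, and let
$\z^{1/2}=A\z^0-\alpha\nabla\bs(\x^0)$. With $r_i^t(z)=w_i^t\,r_i(z/w_i^t)$,
the algorithm of \cite{ZHW} is
\begin{equation}\label{eq:alg}
\begin{aligned}
\z^{t+1/2}&=A\z^t+\z^{t-1/2}-\bar A\z^{t-1}
 -\alpha\big(\nabla\bs(\x^t)-\nabla\bs(\x^{t-1})\big)&&(t\ge1),\\
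z_{(i)}^{t+1}&=\prox_{\alpha r_i^{t+1}}\big(z_{(i)}^{t+1/2}\big),\qquad
\x^{t+1}=(D^{t+1})^{-1}\z^{t+1}&&(t\ge0).
\end{aligned}
\end{equation}

\subsection{A Primal-Dual Form}

Let $\bu^t=\sum_{k=0}^t\z^k$ and $\q^t=-K(\bu^t+\z^t)\in\mathcal Y$. For all
$t\ge0$,
\begin{equation}\label{eq:pd}
\begin{aligned}
\z^{t+1/2}&=\z^t-\alpha\nabla\bs(\x^t)+\q^t
 \ \in\ \z^{t+1}+\alpha\,\partial\br(\x^{t+1}),\\
\q^{t+1}&=\q^t-K(2\z^{t+1}-\z^t).
\end{aligned}
\end{equation}
The second line follows from the definition of $\q^t$. The equality in the
first line holds at $t=0$ because $A=I-2K$, and its two sides have the same
increments by \eqref{eq:alg}. The inclusion is the optimality condition of the
proximal step, since $\partial r_i^t(z)=\partial r_i(z/w_i^t)$.

\section{Convergence Analysis}\label{sc:conv}

\subsection{Assumptions}

Assumption~\ref{as:graph} and the next three are those of \cite{ZHW}.

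\begin{Assump}[existence of solution]\label{as:sol}
Problem \eqref{eq:problem} has a minimizer $x^*$.
\end{Assump}

\begin{Assump}\label{as:fun}
For each $i$ there are positive constants $L_i,\mu_i,B_{r_i}$ such that
\begin{enumerate}
\item[(i)] $s_i$ is differentiable and $\nabla s_i$ is $L_i$-Lipschitz;
\item[(ii)] $\mu_i\|x-x^*\|^2\le
\langle\nabla s_i(x)-\nabla s_i(x^*),x-x^*\rangle$ for all $x$;
\item[(iii)] $r_i:\R^p\to\R$ is convex and its subgradients have norm at most
$B_{r_i}$.
\end{enumerate}
\end{Assump}

\begin{Assump}[positive definiteness]\label{as:pd}
$D^{-1}\bar A+\bar A^TD^{-1}\succ0$.
\end{Assump}

Write $\x^*=\one(x^*)^T$, $L_s=\max_iL_i$ and $\mu_s=\min_i\mu_i$.
Assumption~\ref{as:pd} in fact always holds: for $\z=D\x$, \eqref{eq:coco}
gives $\langle\z,D^{-1}\bar A\z\rangle\ge(1-\tau)\|\x\|_D^2$.

The next assumption is not in \cite{ZHW}. Only Theorem~\ref{thm:repair} uses
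it.

\begin{Assump}[regularity]\label{as:reg}
For each $i$,
\begin{enumerate}
\item[(i)] $s_i$ is $\mu_i$-strongly convex;
\item[(ii)] $\partial r_i(x^*)$ is a polytope, and there is $\ell\ge0$ with
$\dist(g,\partial r_i(x^*))\le\ell\|x-x^*\|$ for all $x$ and all
$g\in\partial r_i(x)$.
\end{enumerate}
\end{Assump}

Part (ii) holds if $r_i$ has a Lipschitz gradient, as the Huber function does.
It also holds if $r_i$ is a maximum of finitely many affine functions, as the
$\ell_1$ norm is. In that case $\partial r_i(x)\subseteq\partial r_i(x^*)$ near
$x^*$, and the subgradients are bounded elsewhere.

\subsection{Main Results}

The statement in \cite{ZHW} uses the following quantities. Let
$N=D^{-1}\bar A$, $M=D^{-1}K$ and $\z^*=D\x^*$. Let $\bu^*$ satisfy
$-K\bu^*\in\alpha(\nabla\bs(\x^*)+\partial\br(\x^*))$. Put
\begin{gather*}
\bv^t=\begin{pmatrix}\z^t\\ \bu^t\end{pmatrix},\qquad
\bv^*=\begin{pmatrix}\z^*\\ \bu^*\end{pmatrix},\qquad
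G=\begin{pmatrix}N^T&0\\0&M\end{pmatrix},\\
d^+=\sup_t\|D^t\|,\quad d^-=\sup_t\|(D^t)^{-1}\|,\quad
\bar L=\|D^{-1}\|\,d^-L_s,\quad \bar\mu=\frac{\mu_s}{(2d^+)^2},\\
c_1=\frac{\lambda_{\max}(MM^T)}{\tilde\lambda_{\min}(M^TM)},\qquad
c_3=\lambda_{\max}(NN^T)+3c_1\lambda_{\max}(N^TN).
\end{gather*}
For tunable parameters $\bar\eta,\sigma>0$, put
\[
\Delta_1=\Big(\bar\mu-\frac{\bar\eta}2\Big)^2-6c_1\bar L^2,\qquad
\Delta_2=\frac{\bar L^4}{4\bar\eta^2}
 -3c_1\bar L^2\sigma\big(c_3\sigma-\lambda_{\min}(N+N^T)\big).
\]
The step size condition \cite[(4.8)]{ZHW} is
\begin{equation}\label{eq:old}
\frac{\bar\mu-\frac{\bar\eta}2-\sqrt{\Delta_1}}{3c_1\bar L^2\sigma}
<\alpha<
\min\left\{\frac{\bar\mu-\frac{\bar\eta}2+\sqrt{\Delta_1}}{3c_1\bar L^2\sigma},\
\frac{-\frac{\bar L^2}{2\bar\eta}+\sqrt{\Delta_2}}{3c_1\bar L^2\sigma}\right\}.
\end{equation}
In \cite[(4.37), (4.38)]{ZHW} the positive parameters $\bar\eta,\sigma$ are
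restricted further, and \cite[(4.10), (4.40)]{ZHW} prescribe positive
constants $\delta,\Gamma_0$. We allow all positive values of these four, so
the next theorem contains \cite[Theorem~3]{ZHW}.

\begin{Thm}[the theorem of Zeng, He and Wang]\label{thm:main}
Suppose Assumptions~\ref{as:graph}--\ref{as:pd} are satisfied, and let
$\bar\eta,\sigma,\delta,\Gamma_0>0$.
\begin{enumerate}
\item[(a)] No $\alpha>0$ satisfies \eqref{eq:old}. Hence, vacuously, every
step size satisfying \eqref{eq:old} gives
\begin{equation}\label{eq:key}
\|\bv^t-\bv^*\|_G^2\ge(1+\delta)\|\bv^{t+1}-\bv^*\|_G^2-\Gamma_0\gamma^t
\qquad(t\ge0).
\end{equation}
\item[(b)] For any $\alpha>0$, \eqref{eq:key} implies
$\|\x^t-\x^*\|\le\Gamma(\sqrt\rho)^t$ for some $\rho\in(\rho_0,1)$, where
$\rho_0=\max\{\frac1{1+\delta},\gamma\}$ and
\[
\Gamma=d^-\left(\sqrt{\frac{\|\bv^0-\bv^*\|_G^2+\Gamma_0\xi_\rho}
{\lambda_{\min}(\frac{N+N^T}2)}}+nC\|\x^*\|\right),\qquad
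\xi_\rho=\frac{2}{(\rho/\rho_0)\ln(\rho/\rho_0)} .
\]
\end{enumerate}
\end{Thm}

It is natural to suspect that \eqref{eq:old} is empty only because of a
misprint or a wasteful estimate. The next theorem excludes this.

\begin{Thm}[no step size gives a linear rate]\label{thm:counter}
Take any network satisfying Assumption~\ref{as:graph}, $p=1$ and $B>0$. Let
the $s_i$ satisfy Assumption~\ref{as:fun}(i),(ii) with $x^*=0$ and
$s_i'(0)=0$, for example $s_i(x)=\mu_ix^2/2$. Let
\[
r_1(x)=B\int_0^{|x|}\min\{\sqrt y,1\}\,dy,\qquad r_i(x)=B|x|\quad(i\ge2).
\]
Then Assumptions~\ref{as:graph}--\ref{as:pd} hold with $B_{r_i}=B$, and $0$ is
the unique minimizer. For every $\alpha>0$ and every sufficiently small
$\epsilon>0$, PG-ExtraPush started at $\z^0=\epsilon\be_1$ satisfies
\[
\|\x^t-\x^*\|=\Theta(t^{-2})\qquad(t\to\infty).
\]
\end{Thm}

Consider any condition on $\alpha$ written in terms of $A$ and the constants
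$\mu_i,L_i,B_{r_i}$. By Theorem~\ref{thm:counter}, if it guarantees a linear
rate from every starting point under
Assumptions~\ref{as:graph}--\ref{as:pd}, then no step size meets it. Thus
every correct version of \cite[Theorem~3]{ZHW} with these assumptions and a
condition of this type is vacuous.

The example also shows which step of the original argument breaks down for
actual step sizes. The proof of \cite[Lemma~7]{ZHW} appeals to the smooth case
\cite{ZY}, where $\|M(\bu^{t+1}-\bu^*)\|$ is bounded by primal errors. In the
composite case the identity behind that bound, \cite[(4.19)]{ZHW}, also
contains a difference of subgradients. For $r_1$ above, this difference is of
order $|x-x^*|^{1/2}$. Assumption~\ref{as:reg}(ii) removes the obstacle.

For the positive result, define
\[
\hat\mu=\min_i\frac{\mu_i}{n\phi_i},\qquad
\hat L=\max_i\frac{L_i}{n\phi_i},\qquad h=\alpha\hat\mu,\qquad
F(\x)=\alpha\sum_if_i(x_{(i)}).
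\]
Under Assumption~\ref{as:reg}(i), $F$ is $h$-strongly convex in $\|\cdot\|_D$.
Let $\hat\x(\q)$ be the unique maximizer in
\[
\Phi(\q)=\max_{\x}\big\{\langle\q,\x-\x^*\rangle-F(\x)+F(\x^*)\big\},
\]
and set
\[
V(\x,\q)=\Phi(\q)+2h\|\x-\hat\x(\q)\|_D^2,\qquad V_t=V(\x^t,\q^t).
\]

\begin{Thm}[linear convergence rate]\label{thm:repair}
Suppose Assumptions~\ref{as:graph}--\ref{as:fun} and \ref{as:reg} are
satisfied, and
\begin{equation}\label{eq:new}
\frac{2\sqrt\tau}{\hat\mu}<\alpha\le\frac1{\hat L}.
\end{equation}
There is $\delta>0$ such that, for every starting point and some $\Gamma_0>0$
depending on it,
\begin{equation}\label{eq:newkey}
V_t\ge(1+\delta)V_{t+1}-\Gamma_0\gamma^t\qquad(t\ge0).
\end{equation}
Moreover, $\|\x^t-\x^*\|=O((\sqrt\rho)^t)$ whenever
$\max\{\frac1{1+\delta},\gamma\}<\rho<1$.
\end{Thm}

The interval \eqref{eq:new} is nonempty exactly when
$\tau<\hat\mu^2/(4\hat L^2)$. This can be arranged on any strongly connected
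graph, at the price of slower mixing. Indeed, for $0<\varepsilon\le1$,
replacing $A$ by $(1-\varepsilon)I+\varepsilon A$ multiplies $\tau$ by
$\varepsilon$ and leaves the graph, $\phi$, $\hat\mu$ and $\hat L$ unchanged.

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(a) Assumption~\ref{as:fun}(i),(ii) and Cauchy--Schwarz give $\mu_s\le L_s$.
We have $d^\pm\ge1$ because $D^0=I$, and $\|D^{-1}\|\ge1$ because some
$n\phi_i\le1$. Therefore $\bar\mu\le\bar L$. Also $c_1\ge1$, since $MM^T$ and
$M^TM$ have the same eigenvalues. So $b=\bar\mu-\bar\eta/2$ satisfies
$b<\sqrt{6c_1}\,\bar L$.

Condition \eqref{eq:old} requires $\Delta_1=b^2-6c_1\bar L^2\ge0$, which now
forces $b<0$. Then $b+\sqrt{\Delta_1}<0$, and \eqref{eq:old} gives $\alpha<0$.

(b) Let $a_t=\|\bv^t-\bv^*\|_G^2$. By \eqref{eq:coco}, $M+M^T\succeq0$, so
$a_t\ge\lambda_{\min}(\frac{N+N^T}2)\|\z^t-\z^*\|^2\ge0$. Inequality
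\eqref{eq:key} gives $a_{t+1}\le\rho_0a_t+\Gamma_0\rho_0^{t+1}$, and hence
\begin{equation}\label{eq:unroll}
a_t\le(a_0+\Gamma_0t)\rho_0^t .
\end{equation}
Choose $\rho_0<\rho<\min\{1,2\rho_0\}$. Then
$t(\rho_0/\rho)^t\le1/\ln(\rho/\rho_0)\le\xi_\rho$, so
$a_t\le(a_0+\Gamma_0\xi_\rho)\rho^t$. The claim follows from
$\x^t-\x^*=(D^t)^{-1}\big(\z^t-\z^*+(D-D^t)\x^*\big)$ and
Property~\ref{prop:A}(i).
\end{proof}

Part (a) needs only $\bar\mu\le\bar L$ and $c_1\ge1$. It is unaffected if the
norms of $D^t$, $(D^t)^{-1}$ and $D^{-1}$ are read as spectral norms, or if
$\bar\mu$ is read as $\mu_s/(2(d^+)^2)$, as \cite[Lemma~6]{ZHW} suggests. The
same argument shows that the interval in \cite[Theorem~4]{ZY} contains no step
size.

\subsubsection{Proof of Theorem \ref{thm:counter}}

\begin{proof}
Each $r_i$ is convex and $B$-Lipschitz. Each $s_i$ and each $r_i$ has its
unique minimum at $0$. So the assumptions hold. Fix $\alpha>0$. Below, the
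constants $b_0,b_1,b_2$ do not depend on $t$ or $\epsilon$, and the smallness
required of $\epsilon$ does not depend on $t$.

\textbf{1) One step.} Suppose that $\z^t=\zeta_t\be_1$ and $\bu^t=u_t\be_1$
with $|\zeta_t|,|u_t|\le2\epsilon$. Let $k=K_{11}\in(0,\frac12)$. By
\eqref{eq:pd}, entry $i\ge2$ of $\z^{t+1/2}$ equals $A_{i1}(u_t+\zeta_t)/2$.
The first entry is
$\omega_t=-ku_t+(1-k)\zeta_t-\alpha s_1'(\zeta_t/w_1^t)$, so
\begin{equation}\label{eq:omega}
|\omega_t+ku_t|\le b_0|\zeta_t|,\qquad b_0=1+\alpha L_1/\xi .
\end{equation}
For small $\epsilon$, all entries are less than $\alpha B$ in modulus. The
proximal step of each agent $i\ge2$ is soft thresholding at level $\alpha B$
and returns $0$. Thus $\z^{t+1}=\zeta_{t+1}\be_1$ and
$\bu^{t+1}=u_{t+1}\be_1$, with $u_{t+1}=u_t+\zeta_{t+1}$.

For agent $1$, write $w=w_1^{t+1}\in[\xi,n]$ and $v=\sqrt{|\zeta_{t+1}|/w}$.
The equation $\omega_t=\zeta_{t+1}+\alpha r_1'(\zeta_{t+1}/w)$ shows that
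$\zeta_{t+1}$ has the sign of $\omega_t$, that $v<1$, and that
$|\omega_t|=wv^2+\alpha Bv$. Hence $\alpha Bv\le|\omega_t|\le(n+\alpha B)v$,
and
\begin{equation}\label{eq:square}
\frac{\xi\,\omega_t^2}{(n+\alpha B)^2}\le|\zeta_{t+1}|
\le\frac{n\,\omega_t^2}{(\alpha B)^2}.
\end{equation}

\textbf{2) Induction.} We claim that for all $t\ge1$ the vectors $\z^t,\bu^t$
are multiples of $\be_1$ and
\begin{equation}\label{eq:inv}
0<u_t\le2\epsilon,\qquad b_0|\zeta_t|\le ku_t/2 .
\end{equation}
Since $u_0=\zeta_0=\epsilon$, step 1 gives $\zeta_1=O(\epsilon^2)$ and
$u_1=\epsilon+O(\epsilon^2)$. This proves the claim for $t=1$. If it holds at
$t$, then step 1 applies, and \eqref{eq:omega} gives
$-\frac32ku_t\le\omega_t\le-\frac12ku_t$. By \eqref{eq:square}, there are
constants $b_1,b_2>0$ with
\begin{equation}\label{eq:quad}
b_1u_t^2\le-\zeta_{t+1}\le b_2u_t^2 .
\end{equation}
For small $\epsilon$ we obtain $u_t/2\le u_{t+1}<u_t$ and
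$b_0|\zeta_{t+1}|\le4b_0b_2\epsilon\,u_{t+1}\le ku_{t+1}/2$. This is
\eqref{eq:inv} at $t+1$.

\textbf{3) The rate.} By \eqref{eq:quad} and $u_t/2\le u_{t+1}<u_t$,
\[
\frac1{u_{t+1}}-\frac1{u_t}=\frac{-\zeta_{t+1}}{u_tu_{t+1}}\in[b_1,2b_2]
\qquad(t\ge1).
\]
So $u_t=\Theta(1/t)$, and \eqref{eq:quad} gives
$\|\x^t\|=|\zeta_t|/w_1^t=\Theta(t^{-2})$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:repair}}

We show that $V$ contracts when the weights $D^t$ are frozen at their limit
$D$, and then treat the true iteration as a perturbation. The hypotheses of
Theorem~\ref{thm:repair} are in force throughout, so $4\tau<h^2\le1$. We use
three classical facts.

\begin{enumerate}
\item[(F1)] The conjugate of a finite $h$-strongly convex function is
differentiable. Its gradient is the maximizer in its definition, and is
$1/h$-Lipschitz from the dual norm to the primal norm \cite[Chapter~5]{Beck}.
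Here this gives $\nabla\Phi(\q)=\hat\x(\q)-\x^*$,
$\|\hat\x(\q')-\hat\x(\q)\|_D\le\|\q'-\q\|_{D^{-1}}/h$, and
\[
\Phi(\q')\le\Phi(\q)+\langle\hat\x(\q)-\x^*,\q'-\q\rangle
 +\tfrac1{2h}\|\q'-\q\|_{D^{-1}}^2 .
\]
\item[(F2)] Proximal maps of convex functions are nonexpansive. If $s$ is
$\mu$-strongly convex with $L$-Lipschitz gradient and $0<\beta\le1/L$, then
$x\mapsto x-\beta\nabla s(x)$ is $(1-\beta\mu)$-Lipschitz
\cite[Chapter~2]{RY}.
\item[(F3)] (Hoffman's bound \cite{Hoffman}.) If a polyhedron $\mathcal P$
meets a subspace $\mathcal Y$, there is a constant $H$ such that
$\dist(\q,\mathcal P\cap\mathcal Y)\le H\dist(\q,\mathcal P)$ for all
$\q\in\mathcal Y$.
\end{enumerate}

The function maximized in the definition of $\Phi$ is $h$-strongly concave and
vanishes at $\x^*$. Therefore
\begin{equation}\label{eq:lower}
\Phi(\q)\ge\tfrac h2\|\hat\x(\q)-\x^*\|_D^2,
\qquad\text{and so}\qquad \|\x-\x^*\|^2\lesssim V(\x,\q).
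\end{equation}

\begin{Lemm}\label{lem:eb}
For $\q\in\mathcal Y$ we have $\Phi(\q)\lesssim\|KD\hat\x(\q)\|^2$.
\end{Lemm}

\begin{proof}
Write $\hat\x=\hat\x(\q)$. The polytope $\mathcal P=\partial F(\x^*)$ meets
$\mathcal Y$, because $0\in\sum_i\partial f_i(x^*)$. Since
$\q\in\partial F(\hat\x)$, Assumptions~\ref{as:fun}(i) and \ref{as:reg}(ii)
give $\dist(\q,\mathcal P)\lesssim\|\hat\x-\x^*\|$. By (F3) and
\eqref{eq:lower}, some $\q^*\in\mathcal P\cap\mathcal Y$ satisfies
$\|\q-\q^*\|\lesssim\sqrt{\Phi(\q)}$. The subgradient inequality for $\q^*$
now gives
\[
\Phi(\q)\le\langle\q-\q^*,\hat\x-\x^*\rangle
\lesssim\sqrt{\Phi(\q)}\,\|KD\hat\x\| .
\]
For the last step, note that $\q-\q^*\in\mathcal Y$, so only the component of
$\hat\x$ in $\mathcal Y$ contributes, and $KD$ is injective on $\mathcal Y$ and
zero on $\mathcal Y^\perp$.
\end{proof}

Define the \emph{frozen step} $(\x,\q)\mapsto(\x^+,\q^+)$ by
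\begin{equation}\label{eq:frozen}
D\x-\alpha\nabla\bs(\x)+\q\in D\x^++\alpha\,\partial\br(\x^+),\qquad
\q^+=\q-KD(2\x^+-\x).
\end{equation}

\begin{Lemm}\label{lem:contract}
There is $\theta\in(0,1)$ such that $V(\x^+,\q^+)\le\theta^2V(\x,\q)$ for all
$\x$ and all $\q\in\mathcal Y$.
\end{Lemm}

\begin{proof}
Write $\hat\x=\hat\x(\q)$, $\bar\x=2\x^+-\x$, $e=\|\x-\hat\x\|_D$ and
$\nu=\|\q^+-\q\|_{D^{-1}}=\|KD\bar\x\|_{D^{-1}}$.

For fixed $\q$, row $i$ of the map $\x\mapsto\x^+$ is a proximal gradient step
of length $\alpha/(n\phi_i)\le1/L_i$. The map fixes $\hat\x$, since
$\q\in\partial F(\hat\x)$. By (F2), $\|\x^+-\hat\x\|_D\le(1-h)e$, and so
$\|\bar\x-\hat\x\|_D\le3e$. By (F1) and convexity of the square,
\begin{equation}\label{eq:track}
\|\x^+-\hat\x(\q^+)\|_D^2\le\Big((1-h)e+h\cdot\frac\nu{h^2}\Big)^2
\le(1-h)e^2+\frac{\nu^2}{h^3}.
\end{equation}
Next, $\langle\x^*,\q^+-\q\rangle=0$, and
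$\langle\bar\x,\q^+-\q\rangle\le-\nu^2/\tau$ by \eqref{eq:coco}. Hence (F1)
gives
\begin{equation}\label{eq:descent}
\Phi(\q^+)-\Phi(\q)\le-\frac{\nu^2}\tau+3e\nu+\frac{\nu^2}{2h}.
\end{equation}
Add $2h$ times \eqref{eq:track} to \eqref{eq:descent}. Using $h\le1$ and
$3e\nu\le\frac32h^2e^2+\frac32\nu^2/h^2$, we get
\[
V(\x,\q)-V(\x^+,\q^+)\ge\frac{h^2}2e^2+\Big(\frac1\tau-\frac4{h^2}\Big)\nu^2 .
\]
Both coefficients are positive. Finally, \eqref{eq:coco} gives
$\|KD\hat\x\|_{D^{-1}}\le\nu+3e$. By Lemma~\ref{lem:eb},
\[
V(\x,\q)\lesssim e^2+\nu^2\lesssim V(\x,\q)-V(\x^+,\q^+),
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
The function $\sqrt V$ is Lipschitz. Indeed, by (F1) and \eqref{eq:lower}, the
gradient of $\sqrt{\Phi+\varepsilon}$ has $D$-norm at most $1/\sqrt{2h}$ for
every $\varepsilon>0$. So $\sqrt\Phi$ is Lipschitz, and $\sqrt V$ is the
Euclidean norm of the Lipschitz pair
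$\big(\sqrt{\Phi(\q)},\sqrt{2h}\,\|\x-\hat\x(\q)\|_D\big)$.

Let $(\x^+,\q^+)$ be the frozen step from $(\x^t,\q^t)$, and let
$E^t=\z^t-D\x^t=(D^t-D)\x^t$. Subtract \eqref{eq:frozen} from \eqref{eq:pd}
and use the monotonicity of $\partial\br$. This gives
\begin{align*}
\|\x^{t+1}-\x^+\|_D&\le\|E^t-E^{t+1}\|_{D^{-1}},\\
\q^{t+1}-\q^+&=-K\big(2D(\x^{t+1}-\x^+)+2E^{t+1}-E^t\big).
\end{align*}
Put $W_t=\sqrt{V_t}$. By Property~\ref{prop:A}(i) and \eqref{eq:lower},
$\|E^t\|\lesssim\gamma^t(1+W_t)$. Lemma~\ref{lem:contract} and the Lipschitz
property then give a constant $c$ with
\begin{equation}\label{eq:W}
W_{t+1}\le\theta W_t+c\gamma^t(1+W_t+W_{t+1})\qquad(t\ge0).
\end{equation}
For large $t$ this implies $W_{t+1}\le\frac{1+\theta}2W_t+1$, so $(W_t)$ is
bounded. Squaring \eqref{eq:W} therefore yields
$V_{t+1}\le\theta^2V_t+O(\gamma^t)$, which is \eqref{eq:newkey} with
$1+\delta=\theta^{-2}$. As in \eqref{eq:unroll},
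$V_t\le(V_0+\Gamma_0t)\rho_0^t=O(\rho^t)$, and \eqref{eq:lower} completes the
proof.
\end{proof}

\section{An Example: Directed Cycles}\label{sc:example}

The lower end of \eqref{eq:new} cannot be dropped, even for smooth problems.
Let $A=(1-\tau)I+\tau P$, where $P$ is the cyclic shift. Take $p=1$, $r_i=0$
and $s_i(x)=x^2/2$. Then $D^t=I$ and $\hat\mu=\hat L=1$.

Put $\vartheta=2\pi/n$, and consider the Fourier mode on which $K$ has
eigenvalue $\kappa=\tau(1-\mathrm e^{\mathrm i\vartheta})/2$. By
\eqref{eq:alg}, the coefficient of this mode in $\x^t$ obeys a linear
recurrence with characteristic polynomial
\[
(\lambda-1)(\lambda-1+\alpha)+\kappa(2\lambda-1).
\]
At $\kappa=0$ the root $1$ is simple. For fixed $\alpha,\tau$ and large $n$,
it moves to
$\lambda=1-\kappa/\alpha+(2\alpha-1)\kappa^2/\alpha^3+O(\vartheta^3)$. Since
$\kappa=-\mathrm i\tau\vartheta/2+\tau\vartheta^2/4+O(\vartheta^3)$,
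\[
|\lambda|^2=1+\frac{\tau\vartheta^2}{2\alpha^3}
\Big(\tau\big(1-\tfrac32\alpha\big)-\alpha^2\Big)+O(\vartheta^3).
\]
Start from $\z^0=\be_1$, whose Fourier coefficients are all nonzero. The first
step multiplies our coefficient by $1-\alpha-2\kappa$. This differs from the
other root $2-\alpha-2\kappa-\lambda$, so the term $\lambda^t$ is present.
Hence the algorithm diverges on long cycles whenever
$\alpha^2<\tau(1-\frac32\alpha)$. Taking $\tau$ small shows that the factor $2$
in \eqref{eq:new} cannot be replaced by any number less than $1$.

\section{Conclusion}\label{sc:concl}

The linear convergence theorem of \cite{ZHW} follows from the inequality
$\mu_s\le L_s$, which makes its step size condition unsatisfiable. Under the
same assumptions no choice of step size guarantees a linear rate, on any
network. A linear rate does hold on the interval \eqref{eq:new} under
Assumption~\ref{as:reg}. That result is a different theorem from the original:
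it assumes more about the objective, needs large self-weights, and has a rate
that depends on a Hoffman constant. Theorem~\ref{thm:counter} shows that some
condition such as Assumption~\ref{as:reg}(ii) is needed. We have not
determined whether Assumption~\ref{as:reg}(i) can be weakened to the
quasi-strong convexity of Assumption~\ref{as:fun}(ii).

\end{document}
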